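# A FastICA Algorithm for Non-negative Well-Grounded Sources That Uses Only Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-negative FastICA algorithm of Yuan and Oja owes its convergence to a control parameter that is read from the boundary of the support of the data. We ask whether its update rule can be steered to a source by averages alone, and show that it can. The kink of the nonlinearity is moved from zero to a threshold chosen to lower the mean of the output. For all independent, non-negative, well-grounded sources of unit variance, this iteration converges to a source from almost every start with non-negative output, provided that one small design constant avoids a countable set. Ordinary FastICA steps then finish superlinearly. With sufficiently many steps of the first kind, the method tolerates small perturbations of the data distribution and gives asymptotically normal estimates. No explicit bound on this number of steps is obtained.

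## 1 The Non-negative ICA Problem Without Extreme Values

In the linear ICA model $\mathbf x=\mathbf{As}$, with $\mathbf A$ invertible, the independent sources $s_1,\dots,s_n$ are to be recovered from $\mathbf x$. Throughout this paper they have unit variance, are *non-negative*, and are *well-grounded*: $P\{s_i<\delta\}>0$ for every $\delta>0$. Let $\mathbf z=\mathbf{Vx}$ be whitened but not centered, so that $\mathbf{VA}$ is orthogonal. Plumbley [9] proved that an orthogonal transformation of $\mathbf z$ with non-negative outputs gives a permutation of the sources.

It remains to find this transformation. Oja and Plumbley [7] gave a Lyapunov function for a gradient flow. This leads the flow to stationary points, but does not by itself exclude false ones. Yuan and Oja [13] proposed a variant of FastICA that stops after at most $n(n-1)/2$ steps. It requires data vectors lying exactly on the faces of the cone spanned by the source directions. A sample from sources with densities contains no such vectors. Minimum range and endpoint methods [2, 5, 10] also work with extreme values of the output.

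Classical FastICA [4] uses only averages, but its guarantees depend on the sources. Convergence from almost every start is known for cumulant nonlinearities when the cumulants exist and are non-zero, and more generally under a hidden convexity condition [1]. The other common nonlinearities can have attracting mixtures [11]. There are also methods that diagonalize matrix or tensor statistics [3, 12]. Our concern here is the one-unit iteration.

It is natural to ask, then: *can the update rule of [13] be steered to a source by averages alone, whatever the non-negative well-grounded sources are?* In this paper the question is answered affirmatively, for starts with non-negative output outside an explicit finite union of subspaces. We know of no earlier FastICA rule based on averages with such a guarantee for this whole class. No density, higher moment or non-zero cumulant is assumed.

## 2 The Classical and the Non-negative FastICA Algorithms

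Both algorithms update a unit vector $\mathbf w$ by a rule of the form

$$\mathbf w\leftarrow E\{(\mathbf z-E\{\mathbf z\})g(\mathbf w^T\mathbf z)\}-\mu E\{g'(\mathbf w^T\mathbf z)\}\mathbf w \tag{1}$$

and then normalize it. The classical algorithm has centered data and $\mu=1$. Its local convergence at a centered source $s$ rests on the condition $E\{sg(s)-g'(s)\}\neq0$ [4].

In [13] the data are not centered and $g(y)=\max(0,-y)$. It is observed there that a source absent from the output stays absent after the update. The parameter $\mu$, a minimum over a face of the cone, is chosen to remove one more source.

Once the output is non-negative, this $g$ vanishes on the data and gives no further information. The algorithm of [13] must then leave the cone and start again from outside. We shall stay inside it.

## 3 The Mean Descent FastICA Algorithm

We shift the nonlinearity to $g_b(y)=\max(0,b-y)$ and use the threshold $b$ as the control parameter. Adjustable thresholds were used earlier, for the local stability of symmetric sources, in [6]. Two rules are needed, each followed by normalization. The *descent step* is

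$$\mathbf w\leftarrow\mathbf w+\tfrac12E\{(\mathbf z-E\{\mathbf z\})g_b(\mathbf w^T\mathbf z)\},\qquad 0\le b\le\infty, \tag{2}$$

where $b=\infty$ stands for the limit $\mathbf w/2$. Up to scale, this is (1) with $\mu=2/P\{\mathbf w^T\mathbf z<b\}$. The *fast step* is (1) with $\mu=1$ and a fixed threshold $B$:

$$\mathbf w\leftarrow E\{(\mathbf z-E\{\mathbf z\})g_B(\mathbf w^T\mathbf z)\}+P\{\mathbf w^T\mathbf z<B\}\mathbf w. \tag{3}$$

The threshold in (2) is chosen to make the mean of the new output small. The reason is that (2) keeps a non-negative output non-negative and well-grounded. Its mean is then its average distance from its lower endpoint, which is the quantity underlying the contrast of [5]. Here the endpoint is known to be zero and need not be estimated.

**Table 1.** The mean descent FastICA algorithm.

1. Whiten the data without centering. Fix a tolerance $\tau>0$, an integer $K$, and a number $B$ with $0<B\le1/(2+\|E\{\mathbf z\}\|)$.
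2. Choose a unit vector $\mathbf w$ whose output is non-negative.
3. For $k=1,\dots,K$, let $\mathbf w_b$ be the normalized result of (2). Let $\Gamma$ be the maximum of the gain $(\mathbf w-\mathbf w_b)^TE\{\mathbf z\}$ over $b\in[0,\infty]$.
   - If $\Gamma\ge\tau/k$, move to a $\mathbf w_b$ of maximal gain (a *free step*).
   - If $\Gamma\le\tau/k$, move to a $\mathbf w_b$ of maximal gain among $b\in[0,B]$ (a *low step*).

   When several choices are allowed, any one may be taken.
4. Repeat (3), with normalization, until convergence.
5. For the next source, project the data and the initial vector onto the orthogonal complement of $\mathbf w$, normalize that vector, and return to step 3.

## 4 Analysis of the Algorithm

As in [13], put $\mathbf q=(\mathbf{VA})^T\mathbf w$, so that the output is $y=\mathbf q^T\mathbf s$. Let $\mathbf m=E\{\mathbf s\}$. Its entries are positive and $\|\mathbf m\|=\|E\{\mathbf z\}\|$. The mean of the output is $c(\mathbf q)=\mathbf m^T\mathbf q$. The non-negative outputs correspond to

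$$\Omega=\{\mathbf q\ge0:\|\mathbf q\|=1\},$$

and the sources to the coordinate vectors $\mathbf e_i$.

For a non-empty index set $S$, let $\mathbf q_S$ be $\mathbf q$ with its entries outside $S$ set to zero. Put

$$\mathbf p_S=\mathbf m_S/\|\mathbf m_S\|,\qquad Y_S=\mathbf p_S^T\mathbf s.$$

We call $S$ *tied* if $|S|\ge2$ and

$$E\{\mathbf s_S\mid Y_S\}=Y_S\,\mathbf p_S. \tag{4}$$

For example, identically distributed sources are tied. Our conditions on the start $\mathbf q(0)$ and on $B$ are the following.

**(C1)** All entries of $\mathbf q(0)$ are positive, and there is no tied $S$ for which $\mathbf q(0)_S$ is a multiple of $\mathbf m_S$.

**(C2)** $P\{Y_S=B\}=0$ for every non-empty $S$.

Condition (C2) excludes at most countably many $B$, and none if the sources have densities. Condition (C1) holds almost surely for $\mathbf w\propto E\{\mathbf z\}+\boldsymbol\xi$, if $\boldsymbol\xi$ has a density and $\|\boldsymbol\xi\|<\min_i m_i$. If $\mathbf A\ge0$, almost every positive combination of the sensors will also do. If there are no tied sets, one can start at $E\{\mathbf z\}$ itself.

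### 4.1 The Proof of the Convergence

**Theorem 1.** Assume (C1) and (C2), and continue step 3 indefinitely with exact averages. Then the iterates $\mathbf q(k)$ stay in $\Omega$, the means $c(\mathbf q(k))$ do not increase, and $\mathbf q(k)\to\mathbf e_i$ for some $i$.

*Proof.* Write the descent step as

$$T_b\mathbf q=\mathbf q+\tfrac12E\{(\mathbf s-\mathbf m)g_b(y)\}=\tfrac12\mathbf q+\tfrac12E\{(\mathbf s-\mathbf m)\max(0,y-b)\}, \tag{5}$$

and let $\hat T_b\mathbf q$ be its normalization. The second form shows that $T_b\mathbf q$ is continuous on $\Omega\times[0,\infty]$.

*A. The step cannot leave the cone.* We use the symmetrization behind Chebyshev's covariance inequality. Let $s_j'$ be an independent copy of $s_j$, and put $y'=y+q_j(s_j'-s_j)$. For every $\mathbf q$ and finite $b$,

$$E\{(s_j-m_j)g_b(y)\}=\tfrac12E\{(s_j'-s_j)(g_b(y')-g_b(y))\}=-\lambda_jq_j,$$

where

$$\lambda_j=\tfrac12E\Big\{(s_j'-s_j)^2\int_0^1 1[\,y+t(y'-y)<b\,]\,dt\Big\}\in[0,1]. \tag{6}$$

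Thus $(T_b\mathbf q)_j=(1-\lambda_j/2)q_j$. For $\mathbf q\in\Omega$ and all $b\in[0,\infty]$, it follows that

$$q_j/2\le(T_b\mathbf q)_j\le q_j,\qquad \tfrac12\le\|T_b\mathbf q\|\le1. \tag{7}$$

So $\hat T_b$ maps $\Omega$ into itself. Since $T_0\mathbf q=\mathbf q$ on $\Omega$, neither a free nor a low step increases the mean.

We also record a consequence of (6), independence and dominated convergence. If $p_j=0$ and $P\{\mathbf p^T\mathbf s=b\}=0$, then

$$\lambda_j\to P\{\mathbf p^T\mathbf s<b\}\qquad\text{as }\mathbf q\to\mathbf p. \tag{8}$$

*B. There are only finitely many points where the descent can stop.* The maximal gain $\Gamma(\mathbf q)$ is continuous and non-negative on $\Omega$. Suppose that $\Gamma(\mathbf q)=0$. Let $S$ be the support of $\mathbf q$, and put $M=\|\mathbf m_S\|$.

For $b>0$ let $\kappa_b=E\{g_b(y)\}$. The sources are independent and well-grounded, so $0<\kappa_b\le b$. On the event $y<b$ we have $0\le s_j\le b/q_j$ for $j\in S$. Hence, as $b\downarrow0$,

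$$T_b\mathbf q=\mathbf q-\tfrac12\kappa_b(\mathbf m_S+o(1)),$$

$$c(\hat T_b\mathbf q)=c(\mathbf q)-\tfrac12\kappa_b\big(M^2-c(\mathbf q)^2+o(1)\big).$$

By the Cauchy–Schwarz inequality, a unit vector supported in $S$ has mean at most $M$, with equality only at $\mathbf p_S$. Therefore $\Gamma(\mathbf q)=0$ forces $\mathbf q=\mathbf p_S$.

The vector $\hat T_b\mathbf p_S$ is also supported in $S$. The same inequality thus forces $\hat T_b\mathbf p_S=\mathbf p_S$ for every $b$. Taking the component of (5) orthogonal to $\mathbf p_S$, we get

$$0=E\{(\mathbf s_S-Y_S\mathbf p_S)g_b(Y_S)\}=\int_0^bE\{(\mathbf s_S-Y_S\mathbf p_S)1[Y_S\le t]\}\,dt$$

for all finite $b$. The integrand is right-continuous, so it vanishes identically. This is (4). Consequently every zero of $\Gamma$ is a point $\mathbf p_S$ with $S$ a singleton or tied, and it is fixed by every $\hat T_b$.

The means $c(\mathbf q(k))$ converge, and Table 1 gives

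$$\Gamma(\mathbf q(k-1))\le\max\{c(\mathbf q(k-1))-c(\mathbf q(k)),\ \tau/k\}\to0.$$

Hence the iterates approach the finite zero set of $\Gamma$. By uniform continuity, $\|\mathbf q(k)-\mathbf q(k-1)\|\to0$. The sequence therefore converges to a single $\mathbf p=\mathbf p_S$.

It remains to exclude a tied $S$. Suppose from now on that $S$ is tied, and write $Y=Y_S$, $M=\|\mathbf m_S\|$ and $\pi=P\{Y<B\}>0$.

*C. An imbalance between tied sources can shrink only slowly.* Put

$$\mathbf v(\mathbf q)=\mathbf q_S-(\mathbf p^T\mathbf q)\mathbf p,\qquad\delta(\mathbf q)=\|\mathbf v(\mathbf q)\|,\qquad d=1-B^2\pi/2.$$

We claim that, for $\mathbf q\in\Omega$,

$$\delta(T_b\mathbf q)\ge\delta(\mathbf q)/2\qquad\text{for all }b, \tag{9}$$

$$\delta(T_b\mathbf q)\ge(d-o(1))\,\delta(\mathbf q)\qquad\text{as }\mathbf q\to\mathbf p,\text{ uniformly in }b\le B. \tag{10}$$

The case $b=\infty$ is clear. For finite $b$, let $\mathbf v=\mathbf v(\mathbf q)$ and

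$$\bar y=y-\mathbf v^T\mathbf s=(\mathbf p^T\mathbf q)Y+\sum_{j\notin S}q_js_j.$$

We have $\mathbf v^T\mathbf p=\mathbf v^T\mathbf m=0$. By (4) and independence, $E\{\mathbf v^T\mathbf s\,g_b(\bar y)\}=0$. Therefore

$$\begin{aligned}\mathbf v^TT_b\mathbf q&=\|\mathbf v\|^2+\tfrac12E\{\mathbf v^T\mathbf s\,(g_b(y)-g_b(\bar y))\}\\&\ge\|\mathbf v\|^2-\tfrac12E\{(\mathbf v^T\mathbf s)^2\,1[\min(y,\bar y)<b]\}.\end{aligned} \tag{11}$$

The left side is at most $\|\mathbf v\|\,\delta(T_b\mathbf q)$, and $E\{(\mathbf v^T\mathbf s)^2\}=\|\mathbf v\|^2$. This proves (9).

Since the sources are non-negative, the Cauchy–Schwarz inequality gives $(\mathbf v^T\mathbf s)^2\le Y\sum_{j\in S}v_j^2s_j/p_j$. With (4), this yields

$$E\{(\mathbf v^T\mathbf s)^2\mid Y\}\le\|\mathbf v\|^2Y^2.$$

Both $y$ and $\bar y$ are at least $\theta Y$, where $\theta=\min_{j\in S}q_j/p_j\to1$. For $b\le B$, the last expectation in (11) is thus at most

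$$\|\mathbf v\|^2(B/\theta)^2P\{Y<B/\theta\}=\|\mathbf v\|^2(B^2\pi+o(1)),$$

by (C2). This proves (10).

*D. A tied limit is impossible.* We shall see that the sources outside $S$ disappear faster than the squared imbalance, which would bring the mean below its limit $M$. Put $\varepsilon(\mathbf q)=\sum_{j\notin S}m_jq_j$. On $\Omega$ we have

$$c(\mathbf q)=M\mathbf p^T\mathbf q+\varepsilon(\mathbf q),\qquad1-(\mathbf p^T\mathbf q)^2=\delta(\mathbf q)^2+\sum_{j\notin S}q_j^2.$$

Hence $c-M=H-D$, where

$$H=\varepsilon-\frac{M\sum_{j\notin S}q_j^2}{1+\mathbf p^T\mathbf q},\qquad D=\frac{M\delta^2}{1+\mathbf p^T\mathbf q}.$$

As $\mathbf q\to\mathbf p$ in $\Omega$, we have $H=(1+o(1))\varepsilon$ and $D=(1+o(1))M\delta^2/2$.

Along the iteration $D>0$, by (C1) and (9), and $c\ge M$, because the means decrease to $M$. Thus

$$R:=H/D\ge1\qquad\text{at every }\mathbf q(k). \tag{12}$$

By (7) and (9), a normalized step multiplies $\varepsilon/\delta^2$ by at most 4. So every sufficiently late step multiplies $R$ by at most 5.

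Now consider a late low step from $\mathbf q$ to $\mathbf q^+$, and compare it with $\mathbf q'=\hat T_B\mathbf q$. By part B, $T_B\mathbf p=\ell\mathbf p$, where

$$\ell=1+\tfrac12E\{(Y-M)g_B(Y)\}\ge1-MB\pi/2.$$

Put $a=1-\pi/2$. From (8) we get $H(\mathbf q')=(a/\ell+o(1))H(\mathbf q)$. By (7) and (10), $D(\mathbf q^+)$ and $D(\mathbf q')$ have a common lower bound $L=(d^2-o(1))D(\mathbf q)$. The choice of the low step gives $M\le c(\mathbf q^+)\le c(\mathbf q')$. Therefore

$$R(\mathbf q^+)=1+\frac{c(\mathbf q^+)-M}{D(\mathbf q^+)}\le1+\frac{H(\mathbf q')-D(\mathbf q')}{L}\le\frac{H(\mathbf q')}{L}=\Big(\frac{a}{\ell d^2}+o(1)\Big)R(\mathbf q).$$

The bound on $B$ in Table 1 implies $MB+2B^2<1$, so

$$\ell d^2\ge1-(MB+2B^2)\pi/2>a.$$

Thus every sufficiently late low step multiplies $R$ by at most a fixed $\sigma<1$.

A free step at time $k$ lowers the mean by at least $\tau/k$. Hence $\sum1/k$ over the free steps is finite. By Kronecker's lemma, only $o(k)$ of the first $k$ steps are free. It follows that $R(\mathbf q(k))\to0$, contradicting (12). So $S$ is a singleton. ∎

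### 4.2 The Speed of the Fast Step

With a low enough threshold, the usual non-degeneracy condition of FastICA holds automatically.

**Theorem 2.** Let $0<B<1/m_i$ and $P\{s_i=B\}=0$. With exact averages, the iteration (3) converges superlinearly to $\mathbf e_i$ from all unit vectors in a neighbourhood of $\mathbf e_i$. Moreover:

(a) Convergence is at least quadratic if all sources have third moments and the distribution function of $s_i$ is differentiable at $B$. The latter holds for almost every $B$.

(b) If all sources are bounded and $B$ is outside the support of $s_i$, one step from a sufficiently small neighbourhood gives exactly $\mathbf e_i$.

(c) For every value of $m_i$, there is a source for which the update at $\mathbf e_i$ vanishes when $B=1/m_i$.

*Proof.* Let $F(\mathbf q)$ be the unnormalized update, and put $\pi_i=P\{s_i<B\}>0$. As $\mathbf q\to\mathbf e_i$,

$$F(\mathbf q)_i\to\beta_i:=\pi_i+E\{(s_i-m_i)g_B(s_i)\}\ge(1-m_iB)\pi_i>0. \tag{13}$$

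For $j\ne i$ we have $F(\mathbf q)_j=(P\{y<B\}-\lambda_j)q_j$. Both terms in the bracket tend to $\pi_i$, the second by (8). This gives superlinear convergence.

For (a), differentiability implies $|P\{s_i<t\}-\pi_i|\le C|t-B|$ for all $t$ and some $C$. In (6), condition on all variables except $s_i$. The event becomes $s_i<(B-\xi)/q_i$, with $|\xi|\le\|\mathbf q-\mathbf e_i\|(s_j'+\sum_{l\ne i}s_l)$. Third moments then give $\lambda_j-\pi_i=O(\|\mathbf q-\mathbf e_i\|)$. The same argument applies to $P\{y<B\}-\pi_i$.

For (b), when $\mathbf q$ is close to $\mathbf e_i$, all the indicators involved equal $1[s_i<B]$. Thus $\lambda_j=P\{y<B\}=\pi_i$ for $j\ne i$.

For (c), let $s_i=0$ with probability $1/(1+m_i^2)$, and $s_i=m_i+1/m_i$ otherwise. This source has mean $m_i$ and unit variance, and $\beta_i=0$ at $B=1/m_i$. ∎

### 4.3 Stability Under Inexact Averages

Let $P_N$ be distributions on $\mathbb R^n$ that converge weakly to that of $\mathbf s$, with $E_N\{\|\mathbf s\|^2\}\to E\{\|\mathbf s\|^2\}$. Under $P_N$ the entries may be dependent and may take negative values, so small additive noise is included.

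The whitening and all averages are now computed under $P_N$. We keep $B$ and $\tau$ fixed, and assume that the initial vectors tend to $\mathbf q(0)$ in the $\mathbf q$ coordinates. Near $\mathbf e_i$ we describe a direction by $\mathbf u=(q_j/q_i)_{j\ne i}$.

**Theorem 3.** Assume (C1) and (C2). There is a $K_0$, depending on the source distributions, $\mathbf q(0)$, $B$ and $\tau$, such that the following hold for each fixed $K\ge K_0$.

(a) With exact averages, steps 3 and 4 of Table 1 converge to some $\mathbf e_i$.

(b) There are vectors $\mathbf q_N^{(i)}\to\mathbf e_i$, $i=1,\dots,n$, such that for all large $N$ these steps converge under $P_N$ to one of the $\mathbf q_N^{(i)}$.

(c) If $P_N$ is the empirical distribution of $N$ independent samples, (b) holds almost surely. For each $i$, the coordinates $\mathbf u_N$ of $\mathbf q_N^{(i)}$ satisfy

$$\sqrt N\,\mathbf u_N\Rightarrow\mathcal N(0,V_i\mathbf I),\qquad V_i=\frac{E\{f_i(s_i)^2\}}{\beta_i^2}\le\frac{B^2}{(1-m_iB)^2\,\pi_i}. \tag{14}$$

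Here $f_i(s_i)$ is the residual of the least squares fit of $g_B(s_i)$ by an affine function of $s_i$.

The expression for $V_i$ is the one known for smooth nonlinearities [8]. If $s_i$ has a density bounded away from zero near the origin, the bound in (14) tends to zero with $B$.

*Proof.* Let $\mathbf m_N\to\mathbf m$ and $\mathbf C_N\to\mathbf I$ be the mean and covariance under $P_N$. In the $\mathbf q$ coordinates, the normalization is $\mathbf q^T\mathbf C_N\mathbf q=1$, and the vector average in (2) and (3) is

$$\mathbf h_N=\mathbf C_N^{-1}E_N\{(\mathbf s-\mathbf m_N)g_b(\mathbf q^T\mathbf s)\}.$$

*A. The fast steps.* Take $i=1$, $b=B$, and write $\beta=\beta_1$. The fast step reads

$$\mathbf u\leftarrow\mathbf u+\mathbf r_N(\mathbf u)/\gamma_N(\mathbf u),$$

where

$$\mathbf r_N=(h_{N,j})_{j\ge2}-h_{N,1}\mathbf u,\qquad\gamma_N=P_N\{y<B\}q_1+h_{N,1}.$$

We claim that for every $\eta>0$ there is a $\rho>0$, depending only on $\eta$, $B$ and the sources, such that for large $N$ and $\|\mathbf u\|,\|\mathbf u'\|\le3\rho$,

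$$|\gamma_N(\mathbf u)-\beta|\le\eta,\qquad\|\mathbf r_N(\mathbf u)-\mathbf r_N(\mathbf u')+\beta(\mathbf u-\mathbf u')\|\le\eta\|\mathbf u-\mathbf u'\|. \tag{15}$$

Indeed, if $\mathbf q$ and $\mathbf q'$ are within $\zeta$ of $\mathbf e_1$, then

$$g_B(\mathbf q^T\mathbf s)-g_B(\mathbf q'^T\mathbf s)=-\chi\,\mathbf s^T(\mathbf q-\mathbf q'),$$

where $\chi\in[0,1]$ equals $1[s_1<B]$ outside the closed set $Z=\{|s_1-B|\le\zeta\|\mathbf s\|\}$. Weak convergence and uniform integrability give

$$\limsup_NE_N\{(1+\|\mathbf s\|^2)1_Z\}\le E\{(1+\|\mathbf s\|^2)1_Z\}.$$

By (C2), the right side tends to zero with $\zeta$. Letting first $N\to\infty$ and then $\rho\to0$, we obtain, uniformly in $\mathbf u$ and $\mathbf u'$,

$$\mathbf h_N(\mathbf u)-\mathbf h_N(\mathbf u')=-(\mathbf G+o(1))(\mathbf q-\mathbf q'),\qquad\mathbf G=E\{(\mathbf s-\mathbf m)\mathbf s^T1[s_1<B]\}.$$

In the same limit, $\mathbf q-\mathbf q'=(0,\mathbf u-\mathbf u')+o(\|\mathbf u-\mathbf u'\|)$, while $P_N\{y<B\}\to\pi_1$ and $h_{N,1}\to\beta-\pi_1$. By independence, the lower right $(n-1)\times(n-1)$ block of $\mathbf G$ is $\pi_1\mathbf I$. These facts give (15).

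Take $\eta=\beta/10$. Since $\mathbf r_N(0)\to0$, the map $\mathbf u\mapsto\mathbf u+\mathbf r_N(\mathbf u)/\beta$ is, for large $N$, a contraction of the closed ball of radius $3\rho$ into itself. So $\mathbf r_N$ has a unique zero $\mathbf u_N$ there, and $\mathbf u_N\to0$. This defines $\mathbf q_N^{(1)}$.

By (15), the fast step multiplies $\|\mathbf u-\mathbf u_N\|$ by at most $2\eta/(\beta-\eta)=2/9$. It therefore converges to $\mathbf u_N$ whenever it starts in $\|\mathbf u\|<\rho$. Since $\eta$ in (15) is arbitrary, we also have

$$\mathbf u_N=\mathbf r_N(0)/\beta+o(\|\mathbf r_N(0)\|). \tag{16}$$

*B. The descent steps.* Near $\mathbf e_i$ in $\Omega$ we have $c(\mathbf q)-m_i=(1+o(1))\sum_{j\ne i}m_jq_j$. Choose $\rho$ small enough for part A at every source, and so that $c>m_i$ on $\Omega$ for $0<\|\mathbf u\|\le2\rho$. Let $c_i^*$ be the minimum of $c$ over the points of $\Omega$ with $\rho\le\|\mathbf u\|\le2\rho$, and put

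$$W_i=\{\mathbf q\in\Omega:\ q_i>0,\ \|\mathbf u\|<\rho,\ c(\mathbf q)<c_i^*\}.$$

This set is open in $\Omega$ and contains $\mathbf e_i$. By (7), a descent step at most doubles $\|\mathbf u\|$. Since the mean does not increase, no run with exact averages can leave $W_i$.

The infinite runs allowed by step 3 from $\mathbf q(0)$ form a closed, hence compact, subset of $\Omega^{\mathbb N}$. By Theorem 1, each enters $\bigcup_iW_i$. By compactness, all have entered by some time $K_0$.

Our assumptions allow $P_N$ and the source distribution to be coupled with mean square error tending to zero. The second form of (5) then shows that the descent maps and their gains converge uniformly, for $b\in[0,\infty]$ and $\mathbf q$ in a neighbourhood of $\Omega$. Every subsequential limit of the first $K$ iterates under $P_N$ is thus the beginning of an allowed exact run. For large $N$, the $K$th iterate therefore satisfies $q_i>0$ and $\|\mathbf u\|<\rho$ for some $i$. Part A now proves (b). With exact averages $\mathbf r_N(0)=0$, which gives (a).

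*C. Sample averages.* Empirical distributions satisfy our assumptions almost surely. Let $\hat\sigma^2$ be the sample variance of $s_1$, and let $\hat f(s_1)$ be the residual of the sample affine fit of $g_B(s_1/\hat\sigma)$ on $s_1$. The fitted part contributes only to the first entry of $\mathbf h_N(0)$. The residual is orthogonal to $1$ and $s_1$ in the sample. Hence

$$\mathbf r_N(0)=(\mathbf I+o(1))\,\big(E_N\{(s_j-m_j)\hat f(s_1)\}\big)_{j\ge2}.$$

Given the samples of $s_1$, the variable $\sqrt N\,E_N\{(s_j-m_j)(\hat f-f_1)\}$ has mean zero and variance $E_N\{(\hat f-f_1)^2\}$, which tends to zero almost surely. We may thus replace $\hat f$ by $f_1$. The central limit theorem and (16) give the limit in (14). The bound follows from (13) and $E\{f_1^2\}\le E\{g_B(s_1)^2\}\le B^2\pi_1$. ∎

After an exact extraction, step 5 deletes one coordinate. Conditions (C1), (C2) and the bound on $B$ remain valid. With exact averages and sufficiently large $K$, Table 1 therefore recovers all the sources.

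### 4.4 Complexity of the Computation

With $N$ samples, a fast step takes $O(nN)$ operations. For a descent step, sort the outputs. Between two consecutive values, the right side of (2) is affine in $b$, with coefficients given by running sums. The mean after normalization is then an affine function divided by the square root of a quadratic, and its stationary points solve a linear equation. The exact search over $b$ thus takes $O(nN+N\log N)$ operations.

Unlike [13], we have no bound on the number of steps in terms of $n$. The proof gives no explicit value for $K_0$ or for the required sample size. Both may be large when the mixtures rarely come close to zero.

## 5 Examples

In this section we give three examples that can be worked out by hand.

*Vanishing cumulants.* Let every source take the values $0,\sqrt3,2\sqrt3$ with probabilities $1/6,2/3,1/6$. The third and fourth cumulants vanish, so classical FastICA with $g(y)=y^2$ or $y^3$ returns the zero vector at every unit $\mathbf w$. By Theorems 2(b) and 3(a), under (C1) and (C2) and for $K\ge K_0$, Table 1 with exact averages finds a source exactly in finitely many steps. The same is true for all finite-valued sources in our class.

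*Which source is found.* Suppose that all pairs are tied. This holds for identically distributed sources. It also holds for gamma sources of arbitrary shapes, since the variables $m_is_i$ then have a common scale, so that their proportions are independent of their sum.

For $S=\{i,j\}$, inequality (11) shows that a descent step preserves the sign of $q_i/m_i-q_j/m_j$. By (4), it also preserves equality of these ratios. The limit in Theorem 1 is therefore the source with the largest $q_i(0)/m_i$. If the largest ratio is attained twice, no source is reached. Hence (C1) cannot simply be dropped.

*A fixed threshold is not enough.* Fix $b>0$ and a small $\epsilon>0$. Let two sources take the values $0$, $\alpha=\sqrt2(b-\epsilon)$ and $\alpha'$ with probabilities $\epsilon$, $1/2$ and $1/2-\epsilon$. Here $\alpha'=\alpha+2+o(1)$ is chosen to give unit variance.

Put $\mathbf p=(1,1)^T/\sqrt2$, $\mathbf v=(1,-1)^T/\sqrt2$ and $Y=\mathbf p^T\mathbf s$. The event $Y\le b$ consists of the outcomes $(0,0)$, $(0,\alpha)$ and $(\alpha,0)$, and $Y<b$ at each of them. Consequently

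$$P\{Y<b\}=\epsilon+\epsilon^2,\qquad E\{(\mathbf v^T\mathbf s)^21[Y<b]\}=\epsilon(b-\epsilon)^2,$$

$$E\{(Y-E\{Y\})g_b(Y)\}=O(\epsilon^2).$$

By symmetry, $\mathbf p$ is a fixed point of both normalized rules with threshold $b$. The derivative along the unit circle is $1-\epsilon b^2/2+O(\epsilon^2)$ for (2), and $1-b^2+O(\epsilon)$ for (3). For small $\epsilon$, the equal mixture thus attracts rule (2), and also rule (3) if $b<\sqrt2$. So every fixed threshold in (2) fails on an open set of starts for some sources, while Theorem 1 covers those same sources when the threshold is chosen as in Table 1.
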